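# The exact range of Kendall's τ and Spearman's ρ for copulas of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much dependence a copula can carry when it is obtained from the independence copula by adding $n$ products of univariate functions. For every choice of functions and coefficients, $|\tau|\le n/(n+1)$ and $|\rho_S|\le 1-(n+1)^{-2}$. Both bounds are attained, and only by the diagonal checkerboard copula and its reflection. They follow from two sharp inequalities, valid for all copulas, that bound from below the error of any finite expansion. We also find the largest Pearson correlation of a distribution with given rank and equal marginals. An example shows that the solution has a different form when the marginals differ. Consequences are derived for the eigenvalues and the $\psi$-mixing coefficients of copula-based Markov chains.

## 1 Introduction

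A bivariate copula $C(u,v)$ is the distribution function of a pair $(U,V)$ of variables that are uniform on $[0,1]$. Its two most common measures of association are Spearman's $\rho$ and Kendall's $\tau$. If $(U',V')$ is an independent copy of $(U,V)$, they are given by

$$\rho_S(C)=1-6\,\mathbb E(U-V)^2,\qquad \tau(C)=1-2P\big((U-U')(V-V')<0\big), \tag{1}$$

see Nelsen (2006) [16]. Many tractable copulas are perturbations of the independence copula $\Pi(u,v)=uv$ of the form

$$C(u,v)=uv+\sum_{k=1}^{n}\lambda_k\Phi_k(u)\Psi_k(v). \tag{2}$$

The best known is the Farlie-Gumbel-Morgenstern copula, which allows only $|\rho_S|\le 1/3$ and $|\tau|\le 2/9$.

A long line of work has tried to enlarge this range. Huang and Kotz (1984) [8] studied the effect of adding terms, while Huang and Kotz (1999) [9] and Bairamov et al. (2001) [3] changed the functions. Longla (2023) [13] represented symmetric copulas with square integrable densities by sums (2), possibly infinite, in which $\Phi_k=\Psi_k$ are integrals of orthonormal functions. He obtained the mixing properties of the Markov chains that they generate, and reported values of $\rho_S$ up to $48/\pi^4$ and of $\tau$ up to $32/\pi^4$ for his trigonometric families. He also proposed to treat the functions themselves as parameters. This leads to the question answered here: what is the strongest dependence that $n$ terms can produce when the functions are free?

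To our knowledge, the answer has been available only for $n=1$. In that case $|\rho_S|\le3/4$ and $|\tau|\le1/2$; see Amblard and Girard (2002) [1], Shubina and Lee (2004) [19] and Blier-Wong (2026) [4]. For larger $n$ there are constructions. Lin and Huang (2011) [12] obtained correlations tending to one in generalized Sarmanov families. Amblard et al. (2013) [2] reached $\rho_S=1-(n+1)^{-2}$ with the Haar basis when $n+1$ is a power of two. We prove that this value cannot be exceeded, and we solve the problem for Kendall's $\tau$ as well.

The difficulty comes from the signs of the terms. Suppose that $C$ is a mixture of $r$ product distributions. Two observations then come from the same component with probability at least $1/r$, and in that case they are discordant with probability $1/2$. Hence $\tau\le1-1/r$. For such mixtures the problem for $\rho_S$ reduces to clustering, as in Scetbon and Cuturi (2022) [18]. A copula (2) with $n=1$ is always a mixture of two products. From $n=2$ on, it need not be a mixture of $n+1$ products. Example 1 shows that cancellation between terms can give a higher correlation than any such mixture.

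Our main tool is the theorem of Hobby and Rice (1965) [7], a consequence of the Borsuk-Ulam theorem. Using it to place a spline in the kernel of a finite rank operator is a classical idea from the theory of widths, see Pinkus (1985) [17]. For Kendall's $\tau$, we combine it with a parity count and with the reweighting method of Motzkin and Straus (1965) [15].

Section 2 contains the bounds for finite sums, their extension to all copulas, and the case of other marginals. Section 3 treats Markov chains, and Section 4 gives concluding comments. All proofs are in Section 5.

## 2 Copulas of finite rank

The *rank* of a bivariate distribution function $H$ is the least $r$ for which

$$H(x,y)=\sum_{k=1}^rF_k(x)G_k(y)$$

with arbitrary real functions $F_k,G_k$. A copula (2) has rank at most $n+1$. If $(X,Y)$ has distribution function $H$ and marginals $F,G$, we write

$$Kf(x)=\mathbb E\big(f(Y)\mid X=x\big).$$

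This operator is a contraction from $L^2(G)$ to $L^2(F)$. All functions in this paper are real valued.

**Lemma 1.** *The rank of $H$ equals the rank of $K$. If it is at most $r$, then $(X,Y)$ has a density $\sum_{k=1}^r a_k(x)b_k(y)$ with respect to $F\otimes G$, where $a_k\in L^2(F)$ and $b_k\in L^2(G)$.*

### 2.1 Finite perturbations of $\Pi(u,v)$

Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_r$ of length $1/r$. Let $\Pi_r$ be the copula with density $r$ on $\bigcup_jI_j\times I_j$ and $0$ elsewhere. Let $\Pi_r^-$ be the copula of $(U,1-V)$ when $(U,V)$ has copula $\Pi_r$.

**Theorem 2.1.** *Every copula $C$ of rank at most $r$ satisfies*

$$|\tau(C)|\le1-\frac1r,\qquad|\rho_S(C)|\le1-\frac1{r^2}. \tag{3}$$

*Equality holds in either inequality if and only if $C=\Pi_r$ or $C=\Pi_r^-$.*

The theorem assumes no symmetry, smoothness or orthogonality. The extremal copulas nevertheless have the symmetric form studied in [13]. Indeed, let $1,\varphi_1,\dots,\varphi_{r-1}$ be an orthonormal basis of the functions that are constant on each $I_j$. Then $\Pi_r$ has density $1+\sum_{k<r}\varphi_k(u)\varphi_k(v)$. So (3), with $r=n+1$, gives the exact bounds for the class (2).

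**Remark 1.** A model (2) with Kendall coefficient $\tau$ needs at least $|\tau|/(1-|\tau|)$ terms. For instance, $\tau=0.9$ requires nine terms, whatever the basis.

### 2.2 Infinite sums and approximation

Theorem 2.1 is a special case of a statement about all copulas. Let $\mu_C$ be the law of $(U,V)$, and define

$$e_r(C)=\inf\Big\|\mu_C-\sum_{k=1}^r\alpha_k\otimes\beta_k\Big\|_{TV},\qquad s_r(C)=\inf_{\operatorname{rank}R\le r}\|K-R\|.$$

The first infimum is over finite signed measures $\alpha_k,\beta_k$ on $[0,1]$. The total variation norm is normalized to equal the $L^1$ norm of the density when there is one. The second infimum is over bounded operators on $L^2(0,1)$, with the operator norm. Both numbers lie in $[0,1]$, and both vanish when $C$ has rank at most $r$.

**Theorem 2.2.** *For every copula $C$ and every integer $r\ge1$,*

$$1-|\tau(C)|\ge\frac{(1-e_r(C))^2}{r},\qquad 1-|\rho_S(C)|\ge\frac{1-s_r(C)}{r^2}. \tag{4}$$

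*For each $r$ and each $\theta\in[0,1]$, the first bound is attained by a copula with $e_r=\theta$, and the second by a copula with $s_r=\theta$.*

**Remark 2.** The approximations in Theorem 2.2 need not be nonnegative or have uniform marginals. The theorem therefore covers all truncated orthogonal series, such as those of Koudou et al. (2026) [10]. Any sum of $r$ products that approximates a copula density has $L^1$ error at least $1-\sqrt{r(1-|\tau|)}$.

The first inequality of (4) comes from an inequality for contingency tables. For a finite matrix $A=(a_{ik})$, put

$$\|A\|_1=\sum_{i,k}|a_{ik}|,\qquad T(A)=\sum_{i,j,k,l}\operatorname{sgn}(i-j)\operatorname{sgn}(k-l)\,a_{ik}a_{jl}.$$

For a table of counts, $T(A)$ is twice the difference between the numbers of concordant and discordant pairs. We write $x_+=\max(x,0)$.

**Theorem 2.3.** *Let $A$ have nonnegative entries, and let $B$ be a real matrix of the same size and of rank at most $r$. Then*

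$$|T(A)|\le\|A\|_1^2-\frac1r\big(\|A\|_1-\|A-B\|_1\big)_+^2. \tag{5}$$

Stuart (1953) [20] normalized his coefficient by the bound $|T(A)|\le(1-1/r)\|A\|_1^2$, in which $r$ is the smaller dimension of the table. The case $B=A$ of (5) replaces that dimension by the rank.

The same method gives the exact worst-case error of uniform approximation. Write $M(u,v)=\min(u,v)$.

**Proposition 2.4.** *Every copula is within uniform distance $1/(4r)$ of a copula of rank at most $r$. No copula of rank at most $r$ is closer than $1/(4r)$ to $M$.*

### 2.3 Other marginal distributions

For a square integrable random variable $X$, define its $r$-point quantization error by

$$q_r(X)=\min_{z_1,\dots,z_r\in\mathbb R}\mathbb E\min_j(X-z_j)^2.$$

The minimum is attained, see Graf and Luschgy (2000) [6]. For a uniform variable, $q_r(U)=1/(12r^2)$.

**Theorem 2.5.** *Let $X$ and $Y$ have the same distribution $F$.*

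1. *Suppose that $\langle h,Kh\rangle\le\theta\|h\|^2$ for all $h$ in a closed subspace of $L^2(F)$ of codimension at most $r$. Then, for every $f\in L^2(F)$,*
$$\mathbb E\big(f(X)-f(Y)\big)^2\ge2(1-\theta)\,q_r(f(X)). \tag{6}$$

2. *If $0<\operatorname{var}(X)<\infty$, the largest Pearson correlation among distributions of rank at most $r$ with both marginals $F$ is $1-q_r(X)/\operatorname{var}(X)$.*

The closest earlier result to (6) is Lemma 3.1 of Kwok et al. (2013) [11]. It concerns finite reversible chains and has $q_{2r+3}/4$ in place of $q_r$. Its proof also uses piecewise linear functions of $f$.

The following table lists the exact maxima. Its last row uses the quantization errors computed by Max (1960) [14], rounded to two decimals.

| Number $n=r-1$ of terms | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Kendall's $\tau$ | 1/2 | 2/3 | 3/4 | 4/5 |
| Spearman's $\rho$ | 3/4 | 8/9 | 15/16 | 24/25 |
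| Pearson correlation, normal marginals | 0.64 | 0.81 | 0.88 | 0.92 |

### 2.4 A counterexample with unequal marginals

The maxima in Theorems 2.1 and 2.5 are attained by mixtures of $r$ product distributions. This fails for the Pearson correlation when the marginals differ.

**Example 1.** Let $\eta=1/25$. For $0\le\varepsilon\le\eta$, consider the distribution on $\{1,2,3,4\}^2$ proportional to

$$A_\varepsilon=\begin{pmatrix}\eta-\varepsilon&1+\varepsilon&0&0\\0&\eta-\varepsilon&1+\varepsilon&0\\0&0&\eta-\varepsilon&1+\varepsilon\\\varepsilon&0&0&\eta-\varepsilon\end{pmatrix}.$$

Its marginals do not depend on $\varepsilon$. For some $\varepsilon\in(0,\eta^4)$, it has rank three and a strictly larger correlation than every mixture of three product distributions with the same marginals.

## 3 Markov chains and $\psi$-mixing

Let $U_0,U_1,\dots$ be the stationary Markov chain generated by $C$ with uniform marginals, as in Darsow et al. (1992) [5]. Its transition operator is $K$. Write $|A|$ for the Lebesgue measure of $A$. The chain is $\psi$-mixing when

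$$\psi_n=\sup_{|A||B|>0}\left|\frac{P(U_0\in A,\ U_n\in B)}{|A||B|}-1\right|$$

tends to zero. Requiring $\psi$-mixing removes only the endpoints of the ranges in Theorem 2.1.

**Corollary 1.** *Let $r\ge2$. Among copulas of rank at most $r$ that generate $\psi$-mixing Markov chains, the range of $\tau$ is $(-1+r^{-1},1-r^{-1})$ and the range of $\rho_S$ is $(-1+r^{-2},1-r^{-2})$.*

Now let $C$ be symmetric with square integrable density. As in Longla (2023) [13], write

$$c(u,v)=1+\sum_{k\ge1}\lambda_k\varphi_k(u)\varphi_k(v),\qquad|\lambda_1|\ge|\lambda_2|\ge\cdots, \tag{7}$$

where $1,\varphi_1,\varphi_2,\dots$ are orthonormal and the series converges in $L^2$. The inequality $|\rho_S|\le|\lambda_1|$ is classical. Theorem 2.2 extends it to the whole spectrum.

**Theorem 3.1.** *For every copula with density (7) and all integers $r,n\ge1$, the following hold.*

1. $|\lambda_r|\ge1-r^2(1-|\rho_S|)$.
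2. $\sum_{k\ge r}\lambda_k^2\ge\big(1-\sqrt{r(1-|\tau|)}\big)_+^2$.
3. $\psi_{2n}\ge\sum_{k\ge1}\big(1-k^2(1-|\rho_S|)\big)_+^{2n}$.

None of these bounds involves the functions $\varphi_k$. They can be applied before a basis has been chosen.

## 4 Conclusion and comments

We have found the exact range of Kendall's $\tau$ and Spearman's $\rho$ for perturbations of independence with any given number of terms, together with all extremal copulas. The bounds extend sharply to arbitrary copulas. They then limit the accuracy of every truncated expansion and, for densities (7), the speed of $\psi$-mixing.

Two questions are left open. The first is whether $\Pi_r$ also maximizes Spearman's footrule among copulas of rank at most $r$. The second is to find the largest Pearson correlation at a given rank when the marginals differ. By Example 1, it is not enough to consider mixtures for the second question.

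## 5 Appendix of proofs

We use the following result.

**The Hobby-Rice theorem** [7]. *Let $f_1,\dots,f_r$ be integrable on an open interval. There are $m$ points $t_1<\dots<t_m$ in this interval, with $0\le m\le r$, such that*

$$g(u)=\prod_{j=1}^m\operatorname{sgn}(u-t_j)$$

*satisfies $\int gf_k=0$ for all $k$.*

An empty product equals $1$. The case of an unbounded interval follows from the bounded case by an increasing change of variable.

Given such points and any numbers $w_1,\dots,w_m$, put

$$h(v)=\prod_{j=1}^m\operatorname{sgn}(v-w_j),\qquad N(u,v)=\#\{j:(u-t_j)(v-w_j)<0\}.$$

Outside finitely many horizontal and vertical lines,

$$g(u)h(v)=(-1)^{N(u,v)}\ge1-2N(u,v), \tag{8}$$

with equality if and only if $N(u,v)\le1$.

After two lemmas, we prove Theorems 2.3 and 2.5. Theorems 2.2 and 2.1 are deduced from them.

**Proof of Lemma 1**

The rank of $H$ is the dimension of the span of its sections $H(\cdot,y)$. These satisfy

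$$H(x,y)=\int_{(-\infty,x]}K\mathbb I_{(-\infty,y]}\,dF.$$

Indefinite integration is injective on $L^2(F)$, and the indicators $\mathbb I_{(-\infty,y]}$ span a dense subspace of $L^2(G)$. Since $K$ is bounded, the two ranks agree. If they are at most $r$, write $Kf=\sum_{k=1}^r\langle f,b_k\rangle a_k$. The identity $P(X\in A,Y\in B)=\langle\mathbb I_A,K\mathbb I_B\rangle$ gives the density. $\square$

For a copula $C$, define

$$\delta_C(t,w)=P\big((U-t)(V-w)<0\big)=t+w-2C(t,w).$$

**Lemma 2.** *If $C$ has rank at most $r$, there are points $0<t_1<\dots<t_m<1$, with $m\le r$, such that*

$$\sum_{j=1}^m\delta_C(t_j,w_j)\ge\frac12\qquad\text{for all }w_1,\dots,w_m\in[0,1]. \tag{9}$$

*Equality in (9) implies $N(U,V)\le1$ almost surely.*

**Proof of Lemma 2**

Apply the Hobby-Rice theorem to the functions $a_k$ of Lemma 1. Then $\mathbb E\,g(U)h(V)=0$ for every bounded $h$. Take expectations in (8). $\square$

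**Proof of Theorem 2.3**

Reversing the columns of $A$ and $B$ changes the sign of $T(A)$, so it suffices to bound $T(A)$ from above. We may delete the zero rows of $A$ and the corresponding rows of $B$. Let $n$ be the number of columns.

*Step 1. A quadratic form.* Let $x_i^0>0$ be the sum of row $i$ of $A$. Divide row $i$ of $A$ and of $B$ by $x_i^0$, and call the resulting vectors $p_i$ and $\tilde p_i$. If $\|p_i-\tilde p_i\|_1>1$, replace $\tilde p_i$ by $0$. The vectors $\tilde p_i$ still span a space of dimension at most $r$. Setting $\theta_i=1-\|p_i-\tilde p_i\|_1$, we have

$$0\le\theta_i\le1,\qquad\theta\cdot x^0\ge\big(\|A\|_1-\|A-B\|_1\big)_+. \tag{10}$$

Let $\nu_i$ be the probability measure on $(0,n)$ with density $p_{ik}$ on $(k-1,k)$. For $i\le j$, put

$$D_{ij}=D_{ji}=(\nu_i\otimes\nu_j)\{(v,w):v>w\},$$

and define $d(x)=\sum_{i,j}D_{ij}x_ix_j$. Then $D_{ii}=1/2$. For $i<j$,

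$$1-2D_{ij}=\sum_{k,l}\operatorname{sgn}(l-k)p_{ik}p_{jl}.$$

Hence $T(A)=\|A\|_1^2-2d(x^0)$. By (10), it is enough to prove

$$d(y)\ge\frac{(\theta\cdot y)^2}{2r}\qquad\text{for every vector }y\ge0. \tag{11}$$

This is clear when $\theta=0$, so assume $\theta\ne0$.

*Step 2. Reweighting the rows.* For $y\ge0$ we have $d(y)\ge\frac12\sum_iy_i^2$. Therefore $d$ attains a minimum $d_*>0$ on $\{y\ge0:\theta\cdot y=1\}$, at some point $x$. By homogeneity, (11) amounts to $d_*\ge1/(2r)$.

The function $d(y)-d_*(\theta\cdot y)^2$ is nonnegative for $y\ge0$ and vanishes at $x$. Differentiating in the positive coordinates of $x$ gives

$$\sum_jD_{ij}x_j=d_*\theta_i\le d_*\qquad\text{whenever }x_i>0. \tag{12}$$

Discard the indices with $x_i=0$, and let $L=\sum_ix_i$. Divide $(0,L)$ into consecutive intervals of lengths $x_i$, in the order of the rows. Let $i(u)$ be the index of the interval containing $u$. Define

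$$\mu(du,dv)=du\,\nu_{i(u)}(dv),\qquad\delta(t,w)=\mu\{(u,v):(u-t)(v-w)<0\}.$$

Fix $t\in(0,L)$, and average $\delta(t,w)$ over $w$ with law $\nu_i$, where $i=i(t)$. An interval with index $j\ne i$ contributes $D_{ij}x_j$. The interval containing $t$ contributes $x_i/2$, wherever $t$ lies in it. By (12), the average is at most $d_*$. Thus, for every $t\in(0,L)$, there is a number $w(t)$ with

$$\delta(t,w(t))\le d_*. \tag{13}$$

*Step 3. Using the rank.* Apply the Hobby-Rice theorem to the coordinates of $u\mapsto\tilde p_{i(u)}$ in a basis of the span of the $\tilde p_i$. We obtain $m\le r$ points $t_j$ for which

$$\int_0^Lg(u)\tilde p_{i(u)}\,du=0.$$

Take $w_j=w(t_j)$ and integrate (8) with respect to $\mu$. By (13),

$$\int g(u)h(v)\,d\mu\ge L-2\sum_{j=1}^m\delta(t_j,w_j)\ge L-2rd_*.$$

Let $\bar h\in[-1,1]^n$ have coordinates $\bar h_k=\int_{k-1}^kh(v)\,dv$. The same integral equals

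$$\int_0^Lg(u)\,p_{i(u)}\cdot\bar h\,du=\int_0^Lg(u)\,(p_{i(u)}-\tilde p_{i(u)})\cdot\bar h\,du\le\sum_ix_i(1-\theta_i)=L-1.$$

Comparing the two estimates gives $d_*\ge1/(2r)$. $\square$

**Proof of Theorem 2.5**

*Part 1.* We may assume $\theta<1$. Call the given subspace $\mathcal N$. Since $K1=1$, the constant $1$ is not in $\mathcal N$. The closed subspace $\mathcal N+\mathbb R1$ therefore has an orthogonal complement spanned by at most $r-1$ functions $\chi_k$. For $t\in\mathbb R$, put

$$G_k(t)=\mathbb E\Big[\chi_k(X)\big(\mathbb I(0<t<f(X))-\mathbb I(f(X)<t<0)\big)\Big].$$

These functions are integrable, because $\int|G_k|\le\mathbb E|\chi_k(X)f(X)|<\infty$. The Hobby-Rice theorem gives a sign function $g$, with at most $r-1$ sign changes, such that $\int gG_k=0$ for all $k$.

Set $\Gamma(y)=\int_0^yg(t)\,dt$. Then $\Gamma\circ f\in L^2(F)$, and Fubini's theorem gives

$$\langle\Gamma\circ f,\chi_k\rangle=\int gG_k=0.$$

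Hence $h=\Gamma\circ f+b$ belongs to $\mathcal N$ for some constant $b$.

The sign changes of $g$ divide $\mathbb R$ into at most $r$ intervals. On the $j$th interval, $\Gamma$ has slope $1$ or $-1$, so $|\Gamma(y)+b|=|y-z_j|$ for some $z_j$. It follows that $\|h\|^2\ge q_r(f(X))$. Since $\Gamma$ is $1$-Lipschitz,

$$\begin{aligned}\mathbb E\big(f(X)-f(Y)\big)^2&\ge\mathbb E\big(h(X)-h(Y)\big)^2\\&=2\|h\|^2-2\langle h,Kh\rangle\ \ge\ 2(1-\theta)\|h\|^2.\end{aligned}\tag{14}$$

This proves (6).

*Part 2.* By Lemma 1, we can use Part 1 with $\mathcal N=\ker K$, $\theta=0$ and $f(x)=x$. This gives the upper bound, because the correlation equals $1-\mathbb E(X-Y)^2/(2\operatorname{var}X)$.

To attain it, take optimal points $z_1,\dots,z_r$, and let $Z$ be the least index of a point nearest to $X$. Given $Z$, let $Y$ be an independent copy of $X$. The resulting distribution has rank at most $r$, and

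$$\mathbb E(X-Y)^2=2\,\mathbb E\operatorname{var}(X\mid Z)\le2q_r(X).\qquad\square$$

**Proof of Theorem 2.2**

Let $\nu=\sum_{k=1}^r\alpha_k\otimes\beta_k$. Partition the unit square by an $n\times n$ grid of equal cells. Let $A$ and $B$ be the matrices of the masses that $\mu_C$ and $\nu$ give to the cells. Then

$$\|A\|_1=1,\qquad\operatorname{rank}B\le r,\qquad\|A-B\|_1\le\|\mu_C-\nu\|_{TV}.$$

Two independent observations share a row or a column of the grid with probability at most $2/n$. Therefore $|T(A)-\tau(C)|\le2/n$. Apply Theorem 2.3, let $n\to\infty$, and let $\|\mu_C-\nu\|_{TV}$ tend to $e_r(C)$. This proves the first inequality.

Let $R$ have rank at most $r$. Its kernel has codimension at most $r$, and $\langle h,Kh\rangle\le\|K-R\|\,\|h\|^2$ there. By (1) and (6),

$$1-\rho_S(C)\ge\frac{1-\|K-R\|}{r^2}.$$

Replacing $V$ by $1-V$ changes the sign of $\rho_S$ and preserves $s_r$. This proves the second inequality.

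For sharpness of the first bound, place $r$ consecutive squares of side $(1-\theta)/r$ along the diagonal, starting at the origin. Spread mass $(1-\theta)/r$ uniformly on each of them, and spread mass $\theta$ uniformly on the rest of the diagonal. This copula has $\tau=1-(1-\theta)^2/r$ and $e_r\le\theta$. By (4), $e_r=\theta$.

The copula $\theta M+(1-\theta)\Pi_r$ has $\rho_S=1-(1-\theta)/r^2$ and $s_r\le\theta$. By (4), $s_r=\theta$. $\square$

**Proof of Theorem 2.1**

The inequalities follow from Lemma 1 and Theorem 2.2. Formula (1) shows that $\Pi_r$ and $\Pi_r^-$ attain them. By reflection, it remains to show that each positive extreme value forces $C=\Pi_r$.

*Equality for Spearman's $\rho$.* Suppose $\mathbb E(U-V)^2=1/(6r^2)$. Take the function $h$ of (14), with $f(u)=u$ and $\mathcal N=\ker K$. Its maximal intervals of linearity in $[0,1]$ have lengths $\ell_1,\dots,\ell_m$, where $m\le r$. Then

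$$\frac1{6r^2}\ge\mathbb E\big(h(U)-h(V)\big)^2=2\|h\|^2\ge\frac16\sum_j\ell_j^3\ge\frac1{6r^2}.$$

So these intervals are $I_1,\dots,I_r$, and $|h(U)-h(V)|=|U-V|$ almost surely. The slope of $h$ changes sign between adjacent intervals. Hence $U$ and $V$ lie in the same $I_j$ almost surely.

Consequently, $K$ is a direct sum of $r$ nonzero operators on the spaces $L^2(I_j)$. Each must have rank one. Each preserves constants and integrals, so it is the averaging operator on $I_j$. Thus $C=\Pi_r$.

*Equality for Kendall's $\tau$.* Suppose that the probability of discordance is $1/(2r)$. Let $c=\sum_{k=1}^r a_k\otimes b_k$ be the density of $C$, and let $\mathcal W$ be the span of the $b_k$. We show that $\mathcal W$ has a basis of probability densities with disjoint supports.

Let $z$ be bounded, with $\int_0^1z=0$. For small $|\varepsilon|$, the function $(1+\varepsilon z(u))c(u,v)$ is a probability density with bounded marginal densities, and it is a sum of $r$ products. The grid argument of the preceding proof shows that its probability of discordance is at least $1/(2r)$. This probability equals

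$$\frac1{2r}+2\varepsilon\int_0^1z(u)\kappa(u)\,du+O(\varepsilon^2),\qquad\text{where}\quad\kappa(u)=\int_0^1\delta_C(u,w)c(u,w)\,dw.$$

It follows that $\kappa$ is constant almost everywhere. Its integral is $1/(2r)$, so $\kappa=1/(2r)$ almost everywhere.

For almost every $u$, the function $c(u,\cdot)$ is a probability density in $\mathcal W$. Such densities form a compact subset of $L^1(0,1)$, because $\mathcal W$ has finite dimension. Since $\delta_C$ is continuous, passing to a limit gives, for every $t\in[0,1]$, a probability density $p_t\in\mathcal W$ with

$$\int_0^1\delta_C(t,w)p_t(w)\,dw=\frac1{2r}. \tag{15}$$

Take the points $t_1,\dots,t_m$ of Lemma 2. Let $J_j$ be the compact set on which $\delta_C(t_j,\cdot)$ attains its minimum. By (15), each minimum is at most $1/(2r)$. By (9), $m=r$ and each minimum equals $1/(2r)$. Then (15) shows that $p_{t_j}$ vanishes almost everywhere outside $J_j$.

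Suppose that $|J_i\cap J_j|>0$ for some $i<j$, and let $w=\min(J_i\cap J_j)$. For almost every $v$,

$$\frac{\partial}{\partial v}\delta_C(t_i,v)=1-2\int_0^{t_i}c(u,v)\,du.$$

This derivative vanishes at almost every point of $J_i$, since these points are minimizers. Therefore

$$P(U<t_i,\ V>w)\ge\tfrac12|J_i\cap J_j|>0.$$

Choose $w_i=w_j=w$, and choose $w_l\in J_l$ for the other indices. Equality holds in (9), but $N(U,V)\ge2$ on the event just considered. This contradicts Lemma 2.

The densities $p_{t_1},\dots,p_{t_r}$ thus have disjoint supports up to null sets, so they form a basis of $\mathcal W$. Hence

$$c(u,v)=\sum_{j=1}^r\Big(\int_{J_j}c(u,w)\,dw\Big)p_{t_j}(v),$$

and all factors are nonnegative. In other words, $U$ and $V$ are conditionally independent given a variable $Z\in\{1,\dots,r\}$. Put $\pi_j=P(Z=j)$, and take an independent copy $(U',V',Z')$. Then

$$\frac1{2r}=\frac12\sum_j\pi_j^2+P\big((U-U')(V-V')<0,\ Z\ne Z'\big).$$

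So every $\pi_j$ equals $1/r$, and the last probability is zero.

Given $Z=i$ and $Z'=j\ne i$, the signs of $U-U'$ and $V-V'$ are independent and almost surely equal. They are therefore constant. After relabeling, component $i$ lies to the left of and below component $j$ whenever $i<j$. The marginals are uniform and each component has mass $1/r$, so component $j$ is uniform on $I_j\times I_j$. Thus $C=\Pi_r$. $\square$

**Proof of Proposition 2.4**

If $C$ has rank at most $r$, use (9) with $w_j=t_j$. Since $\delta_C(t,t)=2(M(t,t)-C(t,t))$, some $t_j$ satisfies $M(t_j,t_j)-C(t_j,t_j)\ge1/(4r)$.

For an arbitrary copula $C$, keep $V$ and replace $U$ by a fresh uniform point of the interval $I_j$ that contains it. The resulting copula $\tilde C$ is a mixture of $r$ products. It is obtained from $C$ by linear interpolation in $u$ at the points $j/r$. For $u=(j-1+s)/r$ with $0\le s\le1$,

$$C(u,v)-\tilde C(u,v)=(1-s)\big[C(u,v)-C(\tfrac{j-1}r,v)\big]-s\big[C(\tfrac jr,v)-C(u,v)\big].$$

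This is the difference of two numbers in $[0,s(1-s)/r]$. Its absolute value is at most $1/(4r)$. $\square$

**Proof of Example 1**

For a nonnegative matrix $B=(b_{ik})$ with the same row and column sums as $A_0$, define

$$\Delta(B)=\sum_{i,k}ik\,(A_0-B)_{ik},\qquad d_{ik}=\sum_{j\le i,\ l\le k}(A_0-B)_{jl}.$$

The correlation is a strictly decreasing function of $\Delta(B)$. The distribution given by $A_0$ is comonotone, so the Fréchet-Hoeffding bound gives $d_{ik}\ge0$. Summation by parts gives $\Delta(B)=\sum_{i,k}d_{ik}$. Each entry of $A_0-B$ is a mixed second difference of the $d_{ik}$, so its absolute value is at most $\Delta(B)$.

The determinant of $A_\varepsilon$ is $(\eta-\varepsilon)^4-\varepsilon(1+\varepsilon)^3$. It vanishes at some $\varepsilon\in(0,\eta^4)$. At this value the rank is three, and $\Delta(A_\varepsilon)=6\varepsilon<6\eta^4$.

Suppose that $B$ is a sum of three nonnegative matrices of rank at most one, and that $\Delta(B)\le6\eta^4$. All four diagonal entries of $B$ are then at least $\eta/2$. So one summand $R$ has $R_{ii}\ge\eta/6$ and $R_{jj}\ge\eta/6$ for some $i<j$. As $b_{ij}\le2$ and $b_{ji}\le6\eta^4$,

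$$\frac{\eta^2}{36}\le R_{ii}R_{jj}=R_{ij}R_{ji}\le b_{ij}b_{ji}\le12\eta^4.$$

This gives $\eta^2\ge1/432$, which is false for $\eta=1/25$. $\square$

**Proof of Corollary 1**

For the chains generated by $\Pi_r$ and $\Pi_r^-$, the variables $U_0$ and $U_{2n}$ lie in the same interval $I_j$. Hence $\psi_{2n}\ge r-1$ for all $n$. By Theorem 2.1, the endpoints are excluded.

Let $C_0$ be either of these copulas, and let $0\le\theta<1$. The copula $\theta C_0+(1-\theta)\Pi$ has a constant density on each $I_i\times I_j$, so its rank is at most $r$. Its $n$-step density differs from $1$ by at most $(r-1)\theta^n$, so the chain is $\psi$-mixing. Both measures of association are continuous in $\theta$, and therefore take all the stated values. $\square$

**Proof of Theorem 3.1**

Keeping the constant and the first $r-1$ terms of (7) gives

$$s_r(C)\le|\lambda_r|,\qquad e_r(C)\le\Big(\sum_{k\ge r}\lambda_k^2\Big)^{1/2}.$$

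Statements 1 and 2 follow from Theorem 2.2.

For a partition of $[0,1]$ into equal dyadic intervals $S_j$,

$$\psi_{2n}\ge\sum_j\frac{P(U_0\in S_j,\ U_{2n}\in S_j)-|S_j|^2}{|S_j|}=\sum_{k\ge1}\lambda_k^{2n}\sum_j\frac1{|S_j|}\Big(\int_{S_j}\varphi_k\Big)^2.$$

As the partition is refined, each inner sum tends to $\|\varphi_k\|^2=1$. Fatou's lemma gives $\psi_{2n}\ge\sum_k\lambda_k^{2n}$, and Statement 3 follows from Statement 1. $\square$
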